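# Monotone learning in prior near-ignorance Gaussian Process models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Imprecise Gaussian Process (IGP) is a set of Gaussian Process (GP) priors. It expresses what is still unknown about a regression function through its imprecision, the gap between upper and lower posterior expectations. This paper asks whether imprecision can grow when observations are added, and characterizes the IGPs for which it cannot.

For any set of nondegenerate GPs smoother than Brownian motion, with finite and nonzero imprecision, we prove that new data can multiply the imprecision by an arbitrarily large factor. An IGP with two or more continuous basis functions without common zeros has the same defect for every continuous kernel. With a constant basis function, imprecision never grows exactly when the kernel defines a reversible Markov chain, and it is then proportional to the mean lifetime of this chain when it is killed at the data. Among continuous stationary kernels vanishing at infinity, this leaves only the Green functions of symmetric Lévy processes on the line.

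The phenomenon also occurs with typical data. With the squared exponential kernel and $n$ uniformly distributed covariates, the imprecision at every interior point almost surely falls below $n^{-3/2}$ and climbs back to $n^{-1/2}$, up to logarithmic factors, infinitely often.

*Keywords:* Gaussian Process, prior near-ignorance, imprecise probability, nonparametric regression, Markov chain, orthogonal polynomials.

## 1. Introduction

Gaussian Processes (GPs) are the standard priors of Bayesian nonparametric regression [1]. Mangili [2] turned them into models of prior near-ignorance [3] by writing the mean as a combination of $p$ basis functions and giving the coefficients the set of limit exponential priors of [4]. The resulting Imprecise GP (IGP) returns an interval of posterior expectations for each value of the regression function. The width of this interval, called *imprecision*, is read as a measure of missing information, and it is what allows tests based on the IGP to suspend judgement.

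This reading comes from the classical near-ignorance models. After $n$ observations the imprecision is $s/(n+s)$ in the imprecise Dirichlet model [5] and $2c\sigma^2/n$ for a normal mean [4], where $s$ and $c$ are constants. In both cases every observation reduces it. However, the properties required in [2, 4] (invariance, prior ignorance, learning and convergence) do not compare one finite sample with the next. Can an IGP become more imprecise because it has seen more data? We call a model *monotone* if it cannot.

Data are known to increase imprecision in other settings. Under dilation [6, 7], a probability interval is strictly contained in all its updates. Under prior-data conflict [8], surprising outcomes widen the interval. The divergence of two Bayesian opinions after common evidence has been studied in economics [9, 10]. For the IGP, the intervals move with the data and need not be nested, while their width depends only on the covariates. Any increase is therefore known in advance and says nothing about the outcomes. We know of no study of this question for sets of GPs.

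In this work, we show that monotonicity is incompatible with smoothness (Proposition 2). This holds for arbitrary sets of GPs, so it cannot be cured by using infinitely many basis functions or an imprecise kernel. We then characterize the monotone IGPs (Propositions 3–5). For Matérn kernels on the line the outcome is a dichotomy. The constant mean model is monotone if the smoothness parameter is at most $1/2$, and otherwise its imprecision can grow by an unbounded factor.

The characterization involves sign conditions on kriging weights. The positivity of these weights was studied by Matheron [11], and the links between such conditions, Gaussian fields and Markov processes are classical [12, 13, 14, 15]. What is new here is their equivalence with monotone learning.

Finally, we consider the setting of [2, Example 2], with the squared exponential kernel and uniformly distributed covariates. It is known that the Hilbert space of this kernel contains no nonzero constants [16, 17] and that its posterior variance is unrealistically small [18]. We prove that its imprecision keeps collapsing and rebounding, by factors of at least $n^{1-o(1)}$ (Proposition 8).

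## 2. Sets of Gaussian Processes

Consider the regression model $y=g(x)+v$, with $x\in\mathcal X$ and independent noise $v\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. All hyperparameters are fixed. A *design* $\mathbf x=(x_1,\dots,x_n)$ is a list of covariates, possibly with repetitions. If $g\sim GP(\mu,k)$ and we make $j$ observations at $z$ with average $\bar y$, the posterior mean and kernel are

$$\mu(x)+\frac{k(x,z)\,(\bar y-\mu(z))}{k(z,z)+\sigma^2/j},\qquad k(x,x')-\frac{k(x,z)\,k(z,x')}{k(z,z)+\sigma^2/j}.\tag{1}$$

The IGP of [2] is the set of priors

$$g(x)=f(x)+\mathbf h(x)\boldsymbol w,\qquad f\sim GP(0,k),\qquad p(\boldsymbol w)\propto\exp(\boldsymbol\ell^T\boldsymbol w),\quad\boldsymbol\ell\in\mathbb L,$$

where $\mathbf h=[h_1,\dots,h_p]$ and $\mathbb L\subset\mathbb R^p$ is compact and convex, with the origin in its interior. Let $H$ have rows $\mathbf h(x_i)$, and put $K=[k(x_i,x_j)]_{ij}$, $K_v=K+\sigma^2\mathbf I$, $\mathbf k(x)=[k(x,x_i)]_i$ and $D=H^TK_v^{-1}H$. For an IGP we consider only designs with $\operatorname{rank}H=p$.

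By [2, Proposition 2], each posterior is a GP with mean $\hat\mu_0(x)+\mathbf r(x)^T\boldsymbol\ell$ and kernel $\hat k$, where $\hat\mu_0$ does not depend on $\boldsymbol\ell$ and

$$\begin{aligned}\mathbf r(x)&=D^{-1}\big(\mathbf h(x)^T-H^TK_v^{-1}\mathbf k(x)\big),\\ \hat k(x,x')&=k(x,x')-\mathbf k(x)^TK_v^{-1}\mathbf k(x')+\mathbf r(x)^TD\,\mathbf r(x').\end{aligned}\tag{2}$$

The imprecision at $x$ is thus $\|\mathbf r(x)\|_{\mathbb L}$, for the norm $\|\mathbf r\|_{\mathbb L}=\max_{\mathbb L}\mathbf r^T\boldsymbol\ell-\min_{\mathbb L}\mathbf r^T\boldsymbol\ell$. The *constant mean IGP* has $p=1$, $h=1$ and $\mathbb L=[-c,c]$. Its imprecision is $2c|r(x)|$.

### 2.1. Monotone learning

We call a set of proper GPs *bounded* if, at each covariate, its means form a bounded set. Its kernels may differ. Any set of GP priors that verifies learning is bounded once it has been updated on enough data.

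**Definition 1.** *Let $\mathcal G$ be an IGP or a bounded set of GPs. For a data set $\mathcal D$, let*

$$\Delta_{\mathcal D}(x)=\sup_{\mathcal G}E[g(x)|\mathcal D]-\inf_{\mathcal G}E[g(x)|\mathcal D].$$

*The rebound factor of $\mathcal G$ is the least $R\ge1$ such that $\Delta_{\mathcal D'}(x)\le R\,\Delta_{\mathcal D}(x)$ for all $x$ and all $\mathcal D\subseteq\mathcal D'$, with $R=\infty$ if there is none. The model is monotone if $R=1$.*

For a bounded set, $\mathcal D$ may be empty. When all members share a kernel, (1) shows that the imprecision depends only on the design. We then write $\Delta_{\mathbf x}(x)$ for the imprecision and $V_{\mathbf x}(x)$ for the common posterior variance.

**Proposition 1.** *Let $\mathcal G$ be a bounded set of GPs with $R<\infty$. Then all its members have the same kernel $k$. Moreover, if $\mathbf x\subseteq\mathbf x'$ and $k(x,x)>0$, then*

$$\frac{\Delta_{\mathbf x'}(x)}{V_{\mathbf x'}(x)}\le R\,\frac{\Delta_{\mathbf x}(x)}{V_{\mathbf x}(x)}.\tag{3}$$

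*Proof.* After one observation $(z,y)$, the posterior mean at $x$ is affine in $y$ with slope $k(x,z)/(k(z,z)+\sigma^2)$. The imprecision is at most $R\Delta_\emptyset(x)$ for every $y$, so all members have the same slope. Taking $x=z$ identifies $k(z,z)$, and then $k(x,z)$ is identified too.

By (1), the variances in (3) are positive, and $j$ further observations at $x$ divide the imprecision at $x$ by $1+jV(x)/\sigma^2$. Adding them to both designs gives

$$\frac{\Delta_{\mathbf x'}(x)}{1+jV_{\mathbf x'}(x)/\sigma^2}\le R\,\frac{\Delta_{\mathbf x}(x)}{1+jV_{\mathbf x}(x)/\sigma^2}.$$

Multiply by $j$ and let $j\to\infty$. □

Thus, if the imprecision never increases, it must decrease at least in proportion to the variance.

Notice that monotonicity does not depend on our focus on expectations. For a common kernel, the largest gap between the upper and lower probabilities of an event concerning $g(x)$ is an increasing function of $\Delta/\sqrt V$. The same argument shows that this ratio never increases if and only if (3) holds with $R=1$, that is, if and only if the model is monotone.

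### 2.2. Smooth kernels

Let $\gamma(x,z)=k(x,x)+k(z,z)-2k(x,z)$ be the variance of an increment. For Brownian motion it equals $|x-z|$.

**Proposition 2.** *Let $\mathcal X$ be an interval and $\mathcal G$ a bounded set of at least two GPs. Assume that the kernel of some member verifies*

1. *$k(x,z)^2<k(x,x)k(z,z)$ for all $x\ne z$;*
2. *$\gamma(x,z)=o(|x-z|)$ as $z\to x$, for every $x$.*

*Then $R=\infty$.*

*Proof.* Suppose that $R<\infty$. By Proposition 1 the kernel is common, so two members have means whose difference $m$ is not identically zero. Let $m_{\mathbf x}$ be the difference of their posterior means. Comparing with the empty design in (3) gives

$$|m_{\mathbf x}(x)|\le B(x)V_{\mathbf x}(x),\qquad B(x)=R\Delta_\emptyset(x)/k(x,x).\tag{4}$$

Take $j$ observations at $z$ and let $j\to\infty$. The variance of $g(x)$ given $g(z)$ is at most $\gamma(x,z)$, so

$$\Big|m(x)-\frac{k(x,z)}{k(z,z)}m(z)\Big|\le B(x)\gamma(x,z).\tag{5}$$

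Put $s(x)=\sqrt{k(x,x)}$ and $\rho(x,z)=k(x,z)/(s(x)s(z))$. The identity

$$\gamma(x,z)=(s(x)-s(z))^2+2s(x)s(z)(1-\rho(x,z))$$

shows that $s$ is continuous and that $\rho(x,z)=1-o(|x-z|)$ as $z\to x$. Dividing (5) by $s(x)$, we obtain

$$\rho(x,z)\frac{m(z)}{s(z)}=\frac{m(x)}{s(x)}+o(|x-z|).$$

Hence $m/s$ has derivative zero everywhere, and $m=\beta s$ for a constant $\beta\ne0$.

Now fix an interior point $u$ and condition on the exact value of $g(u)$. The difference of the means and the standard deviation become

$$m_u(x)=\beta s(x)(1-\rho(x,u)),\qquad s_u(x)=s(x)\sqrt{1-\rho(x,u)^2}.$$

By condition 1, $s_u(x)>0$ for $x>u$. Conditioning does not increase the variance of increments, so the conditional kernel verifies condition 2. Applying (4) with $j$ observations at each of $u$ and $z$, and letting $j\to\infty$, gives (5) for $m_u$ and the conditional kernel. The previous argument then shows that

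$$\frac{m_u(x)}{s_u(x)}=\beta\sqrt{\frac{1-\rho(x,u)}{1+\rho(x,u)}}$$

is constant for $x>u$. This is impossible, because it is nonzero and tends to zero as $x\downarrow u$. □

No regularity is required of the mean functions. The two conditions hold for the squared exponential and rational quadratic kernels, and for Matérn kernels with smoothness $\nu>1/2$. When the basis functions are differentiable, they pass from $k$ to the kernel $\hat k$ in (2). Applied after a first update, the proposition therefore covers the IGP and its variant with imprecise basis functions [2, Section 3.2].

**Example 1.** *Consider the constant mean IGP with $k(x,x')=e^{-(x-x')^2/2}$, and make $j$ observations at each of $\pm b$. From (2),*

$$\Delta(0)=c\,\big|\sigma^2/j+1+e^{-2b^2}-2e^{-b^2/2}\big|.$$

*For $b=\sigma=0.1$ this is about $1.74\cdot10^{-4}c$ when $j=1$ and $4.83\cdot10^{-3}c$ when $j=2$. Repeating the experiment multiplies the imprecision by almost 28, and every further repetition increases it again.*

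## 3. Monotone IGP models

Proposition 2 leaves open the case of rough kernels. For the IGP, we first show that roughness does not help when there are several basis functions.

### 3.1. IGP with several basis functions

**Proposition 3.** *Consider an IGP on an interval, with a continuous kernel and $p\ge2$ continuous, linearly independent basis functions without a common zero. For every $M$ there are a covariate $x$, a design $\mathbf x$ of $p$ points, and an extension $\mathbf x'$ by a single observation, such that*

$$\Delta_{\mathbf x'}(x)>M\,(1+\Delta_{\mathbf x}(x)).$$

*Proof.* The line spanned by $\mathbf h(x)$ is not constant in $x$. As $\mathcal X$ is connected, there is a point $x_0$ in no neighbourhood of which it is constant. Choose $u_2,\dots,u_p$ so that $\mathbf h(x_0),\mathbf h(u_2),\dots,\mathbf h(u_p)$ are independent. A change of basis only replaces $\mathbb L$ by a linear image, so we may assume that these are the unit vectors $\mathbf e_1,\dots,\mathbf e_p$.

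Some $h_i$ with $i\ge2$, say $h_2$, does not vanish identically in any neighbourhood of $x_0$. Take a sequence $z\to x_0$ with $h_2(z)\neq0$. By the intermediate value theorem, there is an $x$ between $x_0$ and $z$ with

$$\frac{h_2(x)}{h_1(x)}=\frac12\,\frac{h_2(z)}{h_1(z)}.$$

Consider the design $(x_0,z,u_3,\dots,u_p)$ with $j\in\{1,2\}$ observations at $z$. We treat these as one observation with noise variance $\sigma^2/j$, so that $H$ is square and invertible. By (2), the vector $\boldsymbol\lambda=K_v^{-1}(\mathbf k(x)+H\mathbf r(x))$ verifies

$$H^T\boldsymbol\lambda=\mathbf h(x)^T,\qquad H\mathbf r(x)=K_v\boldsymbol\lambda-\mathbf k(x).$$

The first equation gives $\lambda_1=h_1(x)/2$, $\lambda_2=h_1(x)/(2h_1(z))$, and $\lambda_i=h_i(x)-\lambda_2h_i(z)$ for $i\ge3$. Hence $\boldsymbol\lambda\to(\frac12,\frac12,0,\dots,0)^T$, and $K\boldsymbol\lambda-\mathbf k(x)\to0$ by continuity of $k$. The second equation then gives

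$$H\mathbf r(x)\to\Big(\frac{\sigma^2}{2},\frac{\sigma^2}{2j},0,\dots,0\Big)^T.$$

Therefore $r_1\to\sigma^2/2$, $r_i\to0$ for $i\ge3$, and $h_2(z)r_2\to\sigma^2/(2j)-\sigma^2/2$. Since $h_2(z)\to0$, the product $|h_2(z)|\,\|\mathbf r(x)\|_{\mathbb L}$ tends to $0$ for $j=1$ and to $\sigma^2\|\mathbf e_2\|_{\mathbb L}/4>0$ for $j=2$. The result follows. □

This applies to IGP polynomial regression of every positive degree, for every shape of $\mathbb L$.

**Example 2.** *Let $k=0$, $\mathbf h(x)=[1,x]$ and $\mathbb L=[-c,c]^2$. After observations at $\pm\varepsilon$, the imprecision at the origin is $c\sigma^2$. A second observation at $\varepsilon$ changes it to $c\sigma^2(3+1/\varepsilon)/4$.*

### 3.2. IGP with constant mean function

Let $k$ be strictly positive definite on an arbitrary set $\mathcal X$. For a finite $S\subseteq\mathcal X$ with kernel matrix $K_S$, define

$$\boldsymbol\pi=\frac{K_S^{-1}\mathbf 1}{\mathbf 1^TK_S^{-1}\mathbf 1},\qquad L=K_S^{-1}-\frac{K_S^{-1}\mathbf 1\mathbf 1^TK_S^{-1}}{\mathbf 1^TK_S^{-1}\mathbf 1}.\tag{6}$$

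The entries of $\boldsymbol\pi$ sum to one. The matrix $L$ is positive semidefinite, and its null space consists of the constant vectors.

**Proposition 4.** *The constant mean IGP is monotone if and only if, for every finite $S\subseteq\mathcal X$,*

$$\boldsymbol\pi\ge0\qquad\text{and}\qquad L_{xz}\le0\ \text{ for all }x\ne z\text{ in }S.\tag{7}$$

*In particular, monotonicity does not depend on $c$ or $\sigma^2$.*

*Proof.* Integrating out $w$, the vector $\mathbf g$ of the values of $g$ on $S$ has prior density proportional to $\exp(-\frac12\mathbf g^TL\mathbf g+\ell\boldsymbol\pi^T\mathbf g)$. Consider a nonempty design with $n_z$ observations at each $z\in S$, and put $T=\operatorname{diag}(n_z/\sigma^2)$. The posterior covariance matrix $G$ and the values of $r$ on $S$ are then

$$G=(L+T)^{-1},\qquad r=G\boldsymbol\pi.\tag{8}$$

Assume (7), and let $S$ contain the test covariate and the two designs to be compared. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $G\ge0$ and $r\ge0$. If $T'\ge T$, then $r-r'=G'(T'-T)r\ge0$. Thus $0\le r'\le r$, and the model is monotone.

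Conversely, assume monotonicity and fix $x$. The design consisting of $x$ alone has $r(x)=\sigma^2>0$. Suppose that $r(x)>0$ for some design, and add $j$ observations at $z$. By (1), the new value is

$$r^{(j)}(x)=r(x)-\frac{G_{xz}\,r(z)}{G_{zz}+\sigma^2/j}.\tag{9}$$

If $r^{(1)}(x)\le0$, then $G_{xz}r(z)>0$, so that $r^{(2)}(x)<r^{(1)}(x)\le0$. This contradicts monotonicity. By induction, $r(x)>0$ for every design containing $x$. The same holds for all nonempty designs, since adding $x$ multiplies $r(x)$ by a positive number.

As $r$ is positive everywhere, (9) and monotonicity give $G_{xz}\ge0$ for all designs. Finally, take $T=t\mathbf I$ with $t=j/\sigma^2\to\infty$. Then $G=t^{-1}\mathbf I-t^{-2}L+O(t^{-3})$, so $tr\to\boldsymbol\pi$ and $t^2G_{xz}\to-L_{xz}$ for $x\ne z$. This proves (7). □

Equation (8) gives the imprecision of a monotone model a probabilistic meaning. Suppose that $\boldsymbol\pi>0$, and consider the Markov chain on $S$ that jumps from $x$ to $z$ at rate $-L_{xz}/\pi_x$. It is reversible, with stationary law $\boldsymbol\pi$. Kill it at rate $n_z/(\sigma^2\pi_z)$ while it is at $z$. Its vector of mean lifetimes solves $(L+T)r=\boldsymbol\pi$, and so

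$$\Delta_{\mathbf x}(x)=2c\,E[\text{lifetime of the chain started at }x].$$

Each observation acts as a trap, and adding traps can only shorten the lifetime.

Proposition 4 extends to a single basis function $h$ without zeros, with $k(x,x')/(h(x)h(x'))$ in place of $k$. Indeed, dividing the model by $h$ only makes the noise variance depend on the covariate, which affects none of the signs in the proof.

### 3.2.1. Stationary kernels

We recall some facts from [15]. A function $\psi:\mathbb R^d\to[0,\infty)$ is *negative definite* if $e^{-t\psi}$ is positive definite for all $t>0$. In this case $\sqrt\psi$ is even and subadditive. If $\psi$ is also continuous, it is $O(1+|\omega|^2)$. For $d=1$, the continuous functions of this class are exactly

$$\psi(\omega)=\alpha_0+\alpha_1\omega^2+\int_0^\infty(1-\cos\omega s)\,\Pi(ds),\tag{10}$$

where $\alpha_0,\alpha_1\ge0$ and the measure $\Pi$ verifies $\int\min(1,s^2)\Pi(ds)<\infty$. These are the exponents of symmetric Lévy processes killed at rate $\alpha_0$.

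The next result combines Proposition 4 with arguments from classical potential theory, which we give in full.

**Proposition 5.** *Let $k(x,x')=\phi(x-x')$ be a continuous, strictly positive definite kernel on $\mathbb R^d$, with $\phi$ vanishing at infinity. The constant mean IGP is monotone if and only if $d=1$ and*

$$\phi(x)=\int_{\mathbb R}\frac{\cos\omega x}{\psi(\omega)}\,d\omega$$

*for some $\psi$ of the form (10) with $1/\psi$ integrable.*

*Proof.* We first show that (7) holds for all finite $S$ if and only if, for all finite $S$,

$$K_S^{-1}\mathbf 1\ge0\qquad\text{and}\qquad(K_S^{-1})_{xz}\le0\ \text{ for }x\ne z.\tag{11}$$

By (6), condition (11) implies (7). For the converse, add to $S$ a set of $M$ points and move them away from $S$ and from each other. For $x,z\in S$, the entry $L_{xz}$ of the enlarged set tends to

$$(K_S^{-1})_{xz}-\frac{(K_S^{-1}\mathbf 1)_x(K_S^{-1}\mathbf 1)_z}{\mathbf 1^TK_S^{-1}\mathbf 1+M/\phi(0)}.$$

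Letting $M\to\infty$ gives (11).

Concerning necessity, let finite symmetric sets $S\ni0$ increase to the lattice $\Gamma=2^{-n}\mathbb Z^d$. By (11), the weights $\lambda_z=-(K_S^{-1})_{0z}/(K_S^{-1})_{00}$, $z\ne0$, are nonnegative and have sum at most one. They are symmetric, and they verify $\phi(x)=\sum_z\lambda_z\phi(x-z)$ for $x\in S\setminus\{0\}$. Pass to a pointwise convergent subsequence of the weights. As $\phi$ vanishes at infinity, the limit verifies

$$\phi(x)-\sum_{z\ne0}\lambda_z\phi(x-z)=v\,I_{\{0\}}(x),\qquad x\in\Gamma,$$

where $v>0$ because $\phi(z)<\phi(0)$ for $z\ne0$.

Let $\mu$ be the spectral measure of $\phi$, and $\mu_n$ its image on the torus $\mathbb R^d/2^{n+1}\pi\mathbb Z^d$. Comparing Fourier coefficients, $\psi_n\mu_n$ is Lebesgue measure, where $\psi_n$ is a positive multiple of the continuous negative definite function $1-\sum_z\lambda_z\cos(\omega\cdot z)$. Any zeros of $\psi_n$ lie in $\{\omega:\omega\cdot z\in2\pi\mathbb Z\}$ for some $z\ne0$. This set has $\mu$-measure $\lim_JJ^{-1}\sum_{j=1}^J\phi(jz)=0$. Hence $\mu_n$ has density $1/\psi_n$, so $\mu$ has a density $\varsigma$, and almost everywhere

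$$1/\psi_n(\omega)=\sum_{j\in\mathbb Z^d}\varsigma(\omega+2^{n+1}\pi j).$$

The right side decreases to $\varsigma(\omega)$ almost everywhere. By continuity, the $\psi_n$ increase everywhere, and their limit $\psi$ equals $1/\varsigma$ almost everywhere.

The function $\sqrt\psi$ is even, subadditive and bounded on a set of positive measure. By Steinhaus' theorem it is locally bounded, and so $\psi$ is negative definite. A measurable positive definite function agrees almost everywhere with a continuous positive definite one [19]. Applying this to each $e^{-t\psi}$, we may take $\psi$ continuous. Then $\varsigma(\omega)\ge C^{-1}(1+|\omega|^2)^{-1}$ for some $C$, and integrability of $\varsigma$ forces $d=1$.

Concerning sufficiency, first let $\alpha_0>0$. By Plancherel's theorem, the squared norm of the reproducing kernel Hilbert space of $k$ is proportional to

$$\alpha_0\int F^2+\alpha_1\int(F')^2+\frac12\iint(F(x+s)-F(x))^2\,dx\,\Pi(ds).$$

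It does not increase when $F$ is replaced by $|F|$ or by $\min(F,1)$. The form $Q(\mathbf u)=\mathbf u^TK_S^{-1}\mathbf u$ is the least squared norm of an interpolant of $\mathbf u$, so it has the same property. Therefore

$$Q(\mathbf e_x+\mathbf e_z)\le Q(\mathbf e_x-\mathbf e_z),\qquad Q(\mathbf 1)\le Q(\mathbf 1+\varepsilon\mathbf e_x)$$

for $x\ne z$ and all $\varepsilon>0$, which gives (11). The case $\alpha_0=0$ follows by letting $\alpha_0\downarrow0$. □

For the Matérn kernel on the line, $\psi$ is proportional to $(\alpha+\omega^2)^{\nu+1/2}$ with $\alpha>0$. This is negative definite when $\nu\le1/2$. Together with Proposition 2, we obtain

$$R=1\ \text{ for }\nu\le\tfrac12,\qquad R=\infty\ \text{ for }\nu>\tfrac12.$$

The case $\nu=1/2$ shows that $o(|x-z|)$ cannot be weakened to $O(|x-z|)$ in Proposition 2.

## 4. Application: regression with random covariates

The designs used so far were chosen to produce an increase. We now let $x_1,x_2,\dots$ be independent, with uniform law $U$ on $[-a,a]$, and consider the constant mean IGP with the squared exponential kernel. By rescaling, we may take $k(x,x')=e^{-(x-x')^2/2}$. After $n$ observations, the imprecision is

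$$\Delta_n(x)=2c\,\frac{|u_n(x)|}{D_n},\qquad u_n(x)=1-\mathbf k(x)^TK_v^{-1}\mathbf 1,\qquad D_n=\mathbf 1^TK_v^{-1}\mathbf 1.\tag{12}$$

We show that a deterministic version of $u_n(x)$ keeps changing sign, and then that $u_n(x)$ follows it in very small steps.

Below, $\|\cdot\|_2$ is the norm of $L^2(U)$, $\|\cdot\|_\infty$ is the supremum on $[-a,a]$, and $C$ is a constant that may change from line to line. The Hilbert space $\mathcal H$ of $k$ has the orthonormal basis $\varphi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}$ [16]. Uniformly on $[-a,a]$,

$$1=\sum_{i\ge0}b_i\varphi_{2i},\qquad b_i=\frac{\sqrt{(2i)!}}{2^i\,i!}\le1,\qquad b_i\sim(\pi i)^{-1/4}.$$

We write $1_M$ for the partial sum over $i\le M$.

### 4.1. The deterministic residual

Let $\mathcal TF(x)=\int k(x,z)F(z)\,U(dz)$. This is a positive operator on $L^2(U)$ with values in $\mathcal H$, and $\langle\mathcal TF,F'\rangle_{\mathcal H}=\langle F,F'\rangle_2$ for $F'\in\mathcal H$. Define

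$$\bar u_t=(\mathbf I+t\mathcal T)^{-1}1.$$

The function $u_n$ is given by the same formula, with $t=n/\sigma^2$ and the empirical law in place of $U$.

Let $P_j$ be the monic orthogonal polynomials for $e^{-x^2}U(dx)$, let $\nu_j$ be their squared norms, and put $\kappa=a^2/4$. The weight is positive and analytic, so the following classical asymptotics hold [20, Ch. XII], [21]. The ratio $\nu_j/\kappa^j$ has a finite positive limit. For $x=a\cos\theta$ with $0<\theta<\pi$, there are $\alpha_x>0$ and $\vartheta_x$ such that

$$e^{-x^2/2}P_j(x)/\sqrt{\nu_j}=\alpha_x\cos(j\theta+\vartheta_x)+o(1).\tag{13}$$

The functions $q_i=e^{-x^2/2}P_{2i}/\sqrt{(2i)!}$ form an orthogonal basis of the even part of $L^2(U)$. Their squared norms verify

$$\Lambda_i=\|q_i\|_2^2\asymp\kappa^{2i}/(2i)!.\tag{14}$$

**Proposition 6.** *If $t_N\Lambda_N\to1$ as $N\to\infty$, then for every $x=a\cos\theta$ in $(-a,a)$,*

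$$\bar u_{t_N}(x)=\tfrac12\,b_N\sqrt{\Lambda_N}\,\big(\alpha_x\cos(2N\theta+\vartheta_x)+o(1)\big).$$

*Proof.* *Step 1: the $q_i$ form a Riesz basis of the even part of $\mathcal H$.* Write

$$P_{2i}(x)=\prod_{m=1}^i(x^2-z_m^2)=\sum_{l=0}^i(-1)^lE_{l,i}\,x^{2i-2l},$$

where $0<z_m<a$ and $E_{l,i}$ is the $l$-th elementary symmetric function of the $z_m^2$. The recurrence $P_{j+1}=xP_j-(\nu_j/\nu_{j-1})P_{j-1}$ gives

$$E_{1,i}=\sum_{j=1}^{2i-1}\nu_j/\nu_{j-1}\sim2i\kappa.$$

Moreover, $l!E_{l,i}\le(ia^2)^l$, and $l!E_{l,i}=E_{1,i}^l+O(i^{l-1})$ for fixed $l$. We have $q_i=\sum_lB_{i-l,i}\varphi_{2i-2l}$, with $B_{i-l,i}=(-1)^lE_{l,i}\sqrt{(2i-2l)!/(2i)!}$. Using $j!/(j-s)!\ge(j/e)^s$, we find

$$|B_{i-l,i}|\le C^l/l!,\qquad\lim_{i\to\infty}B_{i-l,i}=(-\kappa)^l/l!.\tag{15}$$

Let $\mathsf S$ be the shift $(\mathsf S\xi)_i=\xi_{i+1}$. By (15), $B$ differs from the invertible operator $e^{-\kappa\mathsf S}$ on $\ell^2$ by a compact operator. Hence it is Fredholm of index zero. Being upper triangular with unit diagonal, it has all finitely supported sequences in its range. It is therefore invertible.

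The Gram matrix $A=B^TB$ of the $q_i$ in $\mathcal H$ thus verifies $\xi^TA\xi\ge2\varepsilon_0\|\xi\|^2$ for some $\varepsilon_0>0$. By (15), it also verifies $|A_{ij}|\le C^{1+|i-j|}/|i-j|!$.

*Step 2: one coefficient dominates.* Let $t=t_N$. The function $(\mathbf I+t\mathcal T)^{-1}1_M$ is even and belongs to $\mathcal H$, so it equals $\sum_i\eta^M_iq_i$ with $\eta^M\in\ell^2$. Taking inner products with the $q_i$ in $\mathcal H$ gives

$$(A+t\Lambda)\eta^M=B^Tb^M,$$

where $\Lambda=\operatorname{diag}(\Lambda_i)$ and $b^M=(b_0,\dots,b_M,0,\dots)$.

We use exponential weights, as in [22]. Let $W=\operatorname{diag}(e^{-\delta|i-N|})$. The entries of $WAW^{-1}-A$ are bounded by $|A_{ij}|(e^{\delta|i-j|}-1)$. Its norm is therefore at most $\varepsilon_0$ for a small $\delta>0$ independent of $N$. Take the inner product of the equation with $W^2\eta^M$ and drop the nonnegative term containing $\Lambda$. This gives

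$$\varepsilon_0\|W\eta^M\|\le\|WB^Tb^M\|\le Cb_N,$$

where the last bound uses (15) and $b_{N+i}\le C(1+|i|)b_N$ for $i\ge-N$. Hence $|\eta^M_{N+i}|\le Cb_Ne^{\delta|i|}$, uniformly in $M$.

As $M\to\infty$, convergence in $L^2(U)$ gives $\eta_i^M\to\eta_i=\langle\bar u_t,q_i\rangle_2/\Lambda_i$. By dominated convergence the equation holds row by row in the limit, and it then also bounds $t\Lambda_i\eta_i$:

$$(A+t\Lambda)\eta=B^Tb,\qquad(1+t\Lambda_{N+i})\,|\eta_{N+i}|\le Cb_Ne^{\delta|i|}.\tag{16}$$

Since $\|q_i\|_\infty\le a^{2i}/\sqrt{(2i)!}$, the series $\bar u_t=\sum_i\eta_iq_i$ converges uniformly. By (14) and $t\Lambda_N\to1$,

$$\frac{\sqrt{t\Lambda_{N+i}}}{1+t\Lambda_{N+i}}\le(C/N)^{|i|}\qquad(i\ne0).$$

By (13), $|q_i(x)|\le C\sqrt{\Lambda_i}$ for our fixed $x$. Summing over $i\ne0$ gives

$$\bar u_t(x)=\eta_Nq_N(x)+O\big(b_N\sqrt{\Lambda_N}/N\big).\tag{17}$$

*Step 3: the value of $\eta_N$.* By (16), every subsequence has a further subsequence along which $\eta_{N+i}/b_N$ converges, for all $i\in\mathbb Z$, to some $\xi_i=O(e^{\delta|i|})$. For $i<0$ we have $t\Lambda_{N+i}\to\infty$, and so $\xi_i=0$. For $i>0$ we have $t\Lambda_{N+i}\to0$.

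Divide row $N+i$ of the equation in (16) by $b_N$ and pass to the limit, using (15) and dominated convergence. With $\mathsf S$ now the shift on $\mathbb Z$, we obtain

$$\big(e^{-\kappa\mathsf S}e^{-\kappa\mathsf S^{-1}}\xi\big)_i+\xi_0I_{\{0\}}(i)=e^{-\kappa},\qquad i\ge0.$$

Multiply by $\kappa^i/i!$ and sum over $i\ge0$. All series converge absolutely, and the result is $(e^{-\kappa\mathsf S^{-1}}\xi)_0+\xi_0=1$. The first term equals $\xi_0$, because $\xi_i=0$ for $i<0$. Thus $\eta_N/b_N\to1/2$, and the proposition follows from (13) and (17). □

### 4.2. The random residual

We use the following inequality [23, Theorem 3.5]. A sum of $n$ independent centred random elements of a separable Hilbert space, each of norm at most $b$, has norm greater than $s$ with probability at most $2\exp(-s^2/(2nb^2))$.

**Proposition 7.** *Almost surely, $D_1\le D_n=O(\log n)$ and*

$$\begin{aligned}\|u_n\|_\infty&=O(n^{-1/2}\log^{3/2}n),\\ \|u_n-\bar u_{n/\sigma^2}\|_\infty&=O(n^{-1}\log^4n),\\ \|u_{n+1}-u_n\|_\infty&=O(n^{-3/2}\log^{7/2}n).\end{aligned}$$

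*Proof.* Put $t=n/\sigma^2$ and $M=\lceil\log n\rceil$, and give $\mathcal H$ the norm $\|F\|_t^2=\|F\|_{\mathcal H}^2+t\|F\|_2^2$. For large $n$,

$$\sum_{j>M}\|\varphi_j\|_\infty\le\sum_{j>M}a^j/\sqrt{j!}\le t^{-1/2}.$$

Expansion in Legendre polynomials shows that combinations of $\varphi_0,\dots,\varphi_M$ verify $\|F\|_\infty\le CM\|F\|_2$. Splitting a general $F\in\mathcal H$ at index $M$, we get

$$\|F\|_\infty\le\tau\|F\|_t,\qquad\tau=Cn^{-1/2}\log n.\tag{18}$$

The functions $1-\bar u_t$ and $1-u_n$ minimize over $\mathcal H$, respectively,

$$\|F\|_{\mathcal H}^2+t\|1-F\|_2^2\qquad\text{and}\qquad\|F\|_{\mathcal H}^2+\sigma^{-2}\sum_{i=1}^n(1-F(x_i))^2.$$

The second minimum equals $D_n$, which is therefore nondecreasing. The choice $F=1_M$ shows that both minima are at most $M+2$. This proves the bounds on $D_n$. It also gives $\|1_M-(1-\bar u_t)\|_t=O(\sqrt{\log n})$, so that $\|\bar u_t\|_\infty=O(n^{-1/2}\log^{3/2}n)$ by (18).

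Let $\chi_z$ represent evaluation at $z$ for the norm $\|\cdot\|_t$, so that $\|\chi_z\|_t\le\tau$. Define

$$\begin{aligned}\mathcal E_n&=\sigma^{-2}\sum_{i=1}^n\big(\chi_{x_i}\otimes\chi_{x_i}-E[\chi_{x_i}\otimes\chi_{x_i}]\big),\\ \zeta_n&=\sigma^{-2}\sum_{i=1}^n\big(\bar u_t(x_i)\chi_{x_i}-E[\bar u_t(x_i)\chi_{x_i}]\big).\end{aligned}$$

Subtracting the normal equations of the two minimization problems gives

$$(\mathbf I+\mathcal E_n)(u_n-\bar u_t)=-\zeta_n.$$

Apply the concentration inequality with $s=2b\sqrt{n\log n}$, using the Hilbert–Schmidt norm for $\mathcal E_n$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\|\mathcal E_n\|\le C\tau^2\sqrt{n\log n}\le\tfrac12,\qquad\|\zeta_n\|_t\le C\tau\|\bar u_t\|_\infty\sqrt{n\log n}.$$

Hence $\|u_n-\bar u_t\|_\infty\le2\tau\|\zeta_n\|_t=O(n^{-1}\log^4n)$. This proves the first two estimates.

The posterior kernel $k_n$ of the prior $GP(0,k)$ is the reproducing kernel for the squared norm

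$$\|F\|_{\mathcal H}^2+\sigma^{-2}\sum_{i=1}^nF(x_i)^2=\langle F,(\mathbf I+\mathcal E_n)F\rangle_t.$$

Therefore $|k_n(x,z)|=|\langle\chi_x,(\mathbf I+\mathcal E_n)^{-1}\chi_z\rangle_t|\le2\tau^2$. Since $u_n$ is the difference between the posterior means under $GP(1,k)$ and $GP(0,k)$, equation (1) gives $\|u_{n+1}-u_n\|_\infty\le2\tau^2\|u_n\|_\infty/\sigma^2$. This is the third estimate. □

We can now state the main result of this section.

**Proposition 8.** *Almost surely, the following holds simultaneously for all $x\in(-a,a)$. There is a $\beta=\beta(x)$ such that, for every large $n$, there are sample sizes $n\le m<m'\le n(\log n)^\beta$ with*

$$\Delta_m(x)\le\frac{\log^4m}{m^{3/2}},\qquad\Delta_{m'}(x)\ge\frac{1}{\sqrt{m'}\,\log^2m'}.$$

*In particular, $\Delta_{m'}(x)\ge n^{1-o(1)}\Delta_m(x)$.*

*Proof.* Work on the event of Proposition 7 and fix $x=a\cos\theta$. Put $c_N=\cos(2N\theta+\vartheta_x)$. We claim that, for some $J$, any $J$ consecutive terms of this sequence include one above $1/5$ and one below $-1/5$.

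If $\theta\ne\pi/2$, summing geometric series over such a block gives $\sum c_N=O(1)$ and $\sum c_N^2=J/2+O(1)$, uniformly in the block. If all its terms were at most $1/5$, we would have

$$\sum c_N^2\le\sum|c_N|\le2J/5+O(1),$$

which is false for large $J$. The other sign is symmetric. If $\theta=\pi/2$, then $x=0$, where the odd polynomials vanish. Then (13) forces $\sin\vartheta_x=0$, so $c_N=\pm(-1)^N$. This proves the claim.

Let $n_N=\lceil\sigma^2/\Lambda_N\rceil$. By (14), for large $N$ we have $N\le\log n_N$ and $n_N<n_{N+1}\le CN^2n_N$. Propositions 6 and 7 give

$$u_{n_N}(x)=\tfrac12b_N\sqrt{\Lambda_N}\,(\alpha_xc_N+o(1)),\qquad b_N\sqrt{\Lambda_N}\ge C^{-1}n_N^{-1/2}\log^{-1/4}n_N.\tag{19}$$

Among the first $2J$ indices with $n_N\ge n$, choose $N<N'$ with $c_N>1/5$ and $c_{N'}<-1/5$. Then $n_{N'}\le n(C\log^2n)^{2J}$ and, for large $n$,

$$u_{n_N}(x)>0>u_{n_{N'}}(x).$$

Hence some $m$ with $n_N\le m<n_{N'}$ verifies $u_m(x)>0\ge u_{m+1}(x)$. For this $m$,

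$$|u_m(x)|\le\|u_{m+1}-u_m\|_\infty=O(m^{-3/2}\log^{7/2}m).$$

The first bound follows from (12) and $D_m\ge D_1$. For $m'=n_{N'}$, the second follows from (12), (19) and $D_{m'}=O(\log m')$. □

By Proposition 7, the height of the peaks is sharp up to logarithmic factors. Moreover, by (2) the posterior variance is $k_n(x,x)+u_n(x)^2/D_n=O(n^{-1}\log^3n)$. At the peaks, the imprecision is therefore as large as the posterior standard deviation, again up to logarithmic factors.

## 5. Conclusions

In this paper we have asked whether the imprecision of a set of GPs decreases with every observation, as it does in the classical near-ignorance models. The answer can be summarized as follows.

- No bounded set of two or more nondegenerate GPs smoother than Brownian motion is monotone, even up to a constant factor.
- No IGP with a continuous kernel and a polynomial basis of positive degree is monotone. A single observation can increase its imprecision by any amount.
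- The constant mean IGP is monotone exactly under the Markov chain conditions (7). Among continuous, strictly positive definite stationary kernels vanishing at infinity, these select the Green functions of symmetric Lévy processes on the line, and nothing in higher dimension.
- With the squared exponential kernel and uniform covariates, the imprecision converges to zero on the sampled interval, but at each interior point it collapses and rebounds infinitely often.

These results do not affect the IGP as a tool for sensitivity analysis, since its bounds correctly report how much the priors disagree. They do limit the reading of imprecision as a measure of information. For smooth kernels, a very small value may come from a cancellation that further data will undo.

We have kept the hyperparameters fixed throughout, and the analysis of random designs covers only the squared exponential kernel. For rough kernels we have characterized the monotone IGPs, but not all monotone sets of GPs. In particular, we do not know whether an infinite-dimensional set of means can be monotone for a rough stationary kernel with several covariates.
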